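# Linear Periodic Control for All Uniformly Lipschitz MIMO Systems with a Given Quadratic Control Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers multi-input multi-output (MIMO) systems with measured state. Their dynamics are unknown, possibly nonaffine in the input, and globally Lipschitz, with known bounds on the Lipschitz constant and the rate of time variation. It is proved that one *linear* periodic sampled-data controller globally exponentially stabilizes all such systems that satisfy a given quadratic control Lyapunov inequality. No monotonicity, differentiability or knowledge of the control direction is required. The controller nearly attains the cost that the inequality guarantees when the model is known. The proof rests on an exact description of the functions that can be approximated by probing an unknown Lipschitz map and combining the responses linearly. A counterexample shows that the Lyapunov function cannot in general be taken nonquadratic. For matched uncertainties, a necessary and sufficient condition on time-invariant input nonlinearities is obtained, and constant disturbances are rejected exactly through time-invariant bi-Lipschitz ones. The controllers need fast sampling, and their order can be very large.

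## I. Introduction

The input of a real plant seldom acts as its model predicts. Gains are uncertain, channels are coupled, and actuators are nonlinear and drift with the operating condition. It is therefore natural to ask how much of this uncertainty a fixed linear controller can overcome. Quan, Du and Cai [1] studied the systems

$$\dot x=A_0x+B\big(h(t,u)+\sigma(t,x)\big), \tag{1}$$

where $h$ and $\sigma$ are unknown and have bounded derivatives in $u$ and $x$. They showed that a linear dynamic inversion controller can replace adaptive, neural network and sliding mode designs, provided that $\partial h/\partial u$ is uniformly positive definite.

The present paper asks what linear control can do without that proviso. Four existing approaches are relevant.

The first is time-invariant linear control with integral action. For nonaffine MIMO plants, stabilizing PID gains were found in [2], and exact gain regions were recently obtained in [3]. Both works assume a positive definite input Jacobian. For stable plants, [4] relaxes monotonicity to a contraction condition. Some condition of this kind is unavoidable, since no linear time-invariant controller stabilizes both of the plants $\dot x=x\pm u$.

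The second approach searches for the control direction, as in Nussbaum gain and funnel control [5], [6]. The resulting controllers are nonlinear.

The third approach starts from a control Lyapunov function. The constructions of Artstein [7] and Sontag [8] need the model. Extremum seeking removes this need, again by nonlinear feedback. It gives semiglobal practical stability for plants that are affine [9] or odd polynomial [10] in the input, and global results for restricted input-affine classes [11], [12].

The fourth approach, which is the closest to this paper, is Miller's linear periodic control [13], [14]. In each period the plant is probed, and its responses are fed back into it as further probes. This produces polynomials in the unknown parameters, which approximate the ideal control. That argument relies on the plant being linear and having finitely many parameters.

Here Miller's idea of using the plant as a multiplier is carried over to unknown nonlinear functions. The key observation is that a linear controller can multiply any of its signals by a weighted average of the unknown Jacobian. These averages distinguish the plants, and they also distinguish directions of the state unless the plant is affine in the input. In the affine case the desired control is a matrix times the state anyway. The results are as follows.

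1. The functions that linear probing of a Lipschitz map can approximate are characterized exactly (Theorem 1).
2. Given a Lipschitz bound, a bound on the time variation and a quadratic control Lyapunov inequality, one linear periodic state feedback globally exponentially stabilizes every plant that satisfies them (Theorem 2). This is the main result.
3. The same statement is false for a homogeneous nonquadratic Lyapunov function, even if arbitrary time-varying linear controllers are allowed (Theorem 3).
4. For (1), positive definiteness is replaced by a covering condition. For time-invariant $h$ and a large enough class of $\sigma$, this condition is necessary even for exponential stabilization in open loop with a known model (Theorem 4). The asymptotic disturbance rejection of [1] is obtained for all bi-Lipschitz $h$ with given constants (Theorem 5).

These are results on the capability of linear feedback. In general the controllers are far more complex than the one in [1].

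## II. Problem Formulation and Linear Probing

### A. Problem Formulation

Consider

$$\dot x=F(t,x,u)+w(t),\qquad x(0)=x_0, \tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the function $F$ is unknown, and $w$ is a bounded measurable disturbance. The controller receives samples of $y=x+\nu$, where $\nu$ is bounded noise. Euclidean and induced norms are written $|\cdot|$, and supremum norms $\|\cdot\|$.

**Assumption 1.** There are a known $L>0$ and an unknown $b\ge0$ such that $|F(t,0,0)|\le Lb$ and

$$\begin{aligned}|F(t,x,u)-F(t,x',u')|&\le L(|x-x'|+|u-u'|),\\ |F(t,x,u)-F(t',x,u)|&\le L|t-t'|(|x|+|u|+b)\end{aligned}$$

for all values of the arguments.

**Assumption 2.** There are known symmetric matrices $P,Q>0$ and an unknown $a\ge0$ such that, for all $t$ and $x$,

$$\min_{u\in\mathbb R^m}\big\{2x^TPF(t,x,u)+|u|^2\big\}\le -x^TQx+a. \tag{3}$$

**Remark 1.** For $a=0$, Assumption 2 says that $V(x)=x^TPx$ is a control Lyapunov function with a linearly bounded control. Indeed, every minimizer in (3) satisfies $|u|\le2L|Px|$. Conversely, suppose that for each $(t,x)$ some $|u|\le r|x|$ gives $x^TPF\le-\alpha|x|^2$, where $r,\alpha>0$ are fixed. Then (3) holds for a large multiple of $P$. The minimizer may be nonunique and discontinuous in $x$.

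The objective is one linear controller, depending only on the known data, that stabilizes every plant satisfying Assumptions 1 and 2.

### B. Linear Probing

Let $\mathcal G_L$ be the set of $L$-Lipschitz maps $g:\mathbb R^m\to\mathbb R^p$ with $g(0)=0$. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

A *scheme* of length $N$ is a list of constant matrices $D_j,E_{ji}$. From a *seed* $v\in\mathbb R^p$ and a map $g\in\mathcal G_L$, it generates the inputs

$$u_0=0,\qquad u_j=D_jv+\sum_{1\le i<j}E_{ji}\,g(u_i),\quad j=1,\dots,N. \tag{4}$$

An *output* is a function $\Phi(g,v)=Dv+\sum_{i=1}^NE_i\,g(u_i)$ obtained from some scheme and some constant matrices $D,E_i$. No matrix depends on $g$ or $v$.

Outputs are continuous in $(g,v)$. Linear combinations of outputs are outputs, because schemes can be concatenated. If $\Phi$ is an $\mathbb R^m$-valued output, then $g(\Phi(g,v))$ is an output, because $\Phi$ can be appended as a further input.

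Three more facts follow from (4) by induction on $j$. First, $\Phi(g,v)$ is linear in $v$ whenever $g$ is linear. Second, $\Phi(g,0)=0$, and with $g_s(u)=g(su)/s$,

$$\Phi(g,sv)=s\,\Phi(g_s,v),\qquad s\ne0. \tag{5}$$

Third, suppose that errors of norm at most $\Delta$ are added to the seed and to each response. Then the resulting inputs $\tilde u_j$ and the ideal inputs $u_j$ satisfy

$$|\tilde u_j-u_j|\le c\Delta,\qquad |u_j|\le c|v|, \tag{6}$$

where $c$ depends only on the scheme and $L$.

## III. Linear Periodic Stabilizing Control

In this section the power of linear probing is determined first. It is then used to invert and to minimize unknown maps. Finally, a controller is built and the closed loop is analyzed.

### A. Functions Computed by Linear Probing

Write $\check g(u)=-g(-u)$. Let $\mathcal G\subset\mathcal G_L$ be closed and invariant under $g\mapsto\check g$. Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, and put $\mathcal K=\mathcal G\times\mathbb S$.

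**Theorem 1.** A continuous vector-valued function $\Psi$ on $\mathcal K$ is a uniform limit of outputs if and only if

i) $\Psi(\check g,-v)=-\Psi(g,v)$ on $\mathcal K$, and

ii) for each linear $g\in\mathcal G$, the function $\Psi(g,\cdot)$ is the restriction of a linear map.

For the proof, partition $\mathcal K$ into *cells*. The cell of $(g,v)$ is $\{g\}\times\mathbb S$ if $g$ is linear, and $\{(g,v),(\check g,-v)\}$ otherwise. Let $\mathcal M$ be the closure of the scalar outputs in $C(\mathcal K)$.

**Lemma 1.** a) If $\psi\in C(\mathcal K)$ is constant on cells, then $\psi\mathcal M\subset\mathcal M$.

b) Suppose that each cell $Z$ is given an open neighborhood $U_Z$. Then there are cells $Z_1,\dots,Z_k$ and continuous functions $\psi_i\ge0$, constant on cells, such that $\sum_i\psi_i=1$ and $\psi_i=0$ outside $U_{Z_i}$.

*Proof.* The set $\mathcal A=\{\psi\in C(\mathcal K):\psi\mathcal M\subset\mathcal M\}$ is a closed algebra containing the constants. Two standard facts are used below. Lipschitz maps are differentiable almost everywhere [15]. A Borel set is null if and only if its preimage under a surjective linear map is null.

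*Step 1: averaged Jacobians belong to $\mathcal A$.* Let $\varphi$ be a smooth, compactly supported function on $\mathbb R^{m\times p}$. Let $g^i$ be the $i$th component of $g$, and let $e_l$ be the $l$th unit vector. Define

$$\psi(g,v)=\int\varphi(M)\,\partial_lg^i(Mv)\,dM. \tag{7}$$

Since $|v|=1$, we have $Mv+se_l=(M+se_lv^T)v$. Hence

$$I(s,g,v):=\int\varphi(M)\,g^i(Mv+se_l)\,dM=\int\varphi(M-se_lv^T)\,g^i(Mv)\,dM.$$

The first expression and dominated convergence give $\partial_sI(0,g,v)=\psi(g,v)$. The second shows that $\partial_sI$ and $\partial_s^2I$ are continuous on the compact set $[-1,1]\times\mathcal K$. Thus $\psi$ is continuous, and

$$|I(s,g,v)-I(0,g,v)-s\psi(g,v)|\le cs^2,\qquad |s|\le1.$$

Let $\phi$ be a scalar output. It is bounded on $\mathcal K$, so

$$\frac{I(\eta\phi(g,v),g,v)-I(0,g,v)}{\eta}\ \longrightarrow\ \psi(g,v)\phi(g,v) \tag{8}$$

uniformly on $\mathcal K$ as $\eta\to0$.

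For fixed $\eta$ and $M$, the function $g^i(Mv+\eta\phi e_l)-g^i(Mv)$ is an output. It is bounded and Lipschitz in $M$, uniformly on $\mathcal K$. Therefore the Riemann sums for the left side of (8) are outputs and converge uniformly. It follows that $\psi\phi\in\mathcal M$. Taking limits in $\phi$ gives $\psi\in\mathcal A$.

*Step 2: the functions (7) separate exactly the cells.* They are constant on cells, because $D\check g(u)=Dg(-u)$ and the Jacobian of a linear map is constant. Conversely, suppose that they all agree at $(g,v)$ and $(g',v')$. Then

$$Dg(Mv)=Dg'(Mv')\quad\text{for almost every }M.$$

If $v'=v$, then $Dg'=Dg$ almost everywhere, so $g'=g$. If $v'=-v$, the same argument gives $g'=\check g$.

Otherwise $v$ and $v'$ are linearly independent, and $M\mapsto(Mv,Mv')$ maps onto $\mathbb R^{2m}$. Then $Dg(u)=Dg'(u')$ for almost every pair $(u,u')$. By Fubini's theorem, both Jacobians equal one constant matrix almost everywhere. Hence $g=g'$ is linear. In all three cases the two points lie in the same cell.

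*Step 3.* Let $\pi$ be the quotient map that collapses each cell to a point. The quotient is compact. By Step 2, the functions (7) separate its points, so it is Hausdorff. The Stone–Weierstrass theorem and Step 1 now give a).

The complement of $\pi(\mathcal K\setminus U_Z)$ is an open neighborhood of $\pi(Z)$ whose preimage lies in $U_Z$. Take a finite partition of unity subordinate to these neighborhoods and compose it with $\pi$. This gives b). $\square$

*Proof of Theorem 1.* Outputs satisfy i) by (5) with $s=-1$, and they satisfy ii). Both properties pass to limits.

Conversely, let $\Psi$ satisfy i) and ii). On each cell $Z$ there is a constant matrix $K_Z$ with $\Psi(g,v)=K_Zv$. For linear $g$ this is ii). For a two-point cell, take $K_Z=\Psi(g,v)v^T$ and use i).

Given $\delta>0$, apply Lemma 1 b) to $U_Z=\{(g,v):|\Psi(g,v)-K_Zv|<\delta\}$. Then $\sum_i\psi_iK_{Z_i}v$ is within $\delta$ of $\Psi$. Its components belong to $\mathcal M$ by Lemma 1 a). $\square$

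**Remark 2.** Differentiating a smoothed function by finite differences is familiar from derivative-free optimization [16]. The final localization is the argument behind the Stone–Weierstrass theorem for modules [17].

### B. Inversion and Minimization

**Corollary 1.** Let $p=m$, $0<\mu\le L$ and $0<q<1$. There is one scheme whose last input satisfies

$$|g(u_N)-v|\le q|v| \tag{9}$$

for all $v$ and all $g\in\mathcal G_L$ with $|g(u)-g(u')|\ge\mu|u-u'|$.

*Proof.* These maps form a closed set that is invariant under $g\mapsto g_s$. Each has a closed range, which is also open by invariance of domain. Each is therefore bijective.

The function $\Psi(g,v)=g^{-1}(v)$ is continuous, since with $u=g^{-1}(v)$,

$$\mu|\Psi(g',v')-u|\le|v'-v|+|g'(u)-g(u)|.$$

It satisfies i) and ii). Approximate it within $q/L$ by an output, and append that output as the last input. This proves (9) for $|v|=1$, and (5) gives the general case. $\square$

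A noninjective map need not have a continuous right inverse, and a nonconvex cost need not have a continuous minimizer. The next result avoids this difficulty by sharing time among several inputs, as with relaxed controls [7]. Define

$$J(g,v,u)=2v^Tg(u)+|u|^2,\qquad J^*(g,v)=\min_uJ(g,v,u).$$

**Corollary 2.** For each $\delta>0$ there is one scheme such that, for all $g\in\mathcal G_L$ and all $v\in\mathbb R^p$,

$$\frac1{N+1}\sum_{j=0}^NJ(g,v,u_j)\le J^*(g,v)+\delta|v|^2. \tag{10}$$

*Proof.* We have $J(g,sv,su)=s^2J(g_s,v,u)$. By (5), it is enough to work on $\mathcal K=\mathcal G_L\times\mathbb S$. There all minimizers satisfy $|u|\le2L$, so $J^*$ is continuous.

On each cell $Z$, a minimizer can be written as $K_Zv$ with a constant matrix $K_Z$. If $g(u)=Hu$, take $K_Z=-H^T$. Otherwise take $K_Z=u^*v^T$, where $u^*$ is a minimizer at $(g,v)$, and use $J(\check g,-v,-u)=J(g,v,u)$. Apply Lemma 1 b) to

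$$U_Z=\{(g,v):J(g,v,K_Zv)<J^*(g,v)+\delta/4\}.$$

Put $K_i=K_{Z_i}$, $\tau_0=0$ and $\tau_i=\psi_1+\dots+\psi_i$. For an integer $R$ and $j=1,\dots,R$, define

$$\lambda_{ji}=R\cdot\operatorname{length}\Big(\big[\tfrac{j-1}R,\tfrac jR\big]\cap[\tau_{i-1},\tau_i]\Big),\qquad \Psi_j=\sum_{i=1}^k\lambda_{ji}K_iv.$$

The weights $\lambda_{ji}$ are continuous, nonnegative and constant on cells, and $\sum_i\lambda_{ji}=1$. Thus Theorem 1 applies to each $\Psi_j$.

At any point of $\mathcal K$, all but at most $k-1$ of the intervals $[(j-1)/R,j/R]$ lie inside a single $[\tau_{i-1},\tau_i]$. For these $j$, we have $\Psi_j=K_iv$ with $\psi_i>0$, so $J(g,v,\Psi_j)<J^*+\delta/4$. For the other $j$, we have $|\Psi_j|\le\max_i|K_i|$, so $J-J^*$ is bounded independently of $R$.

Choose $R$ so large that the mean of $J(g,v,\Psi_j)$ is at most $J^*+\delta/2$ on $\mathcal K$. Replace the $\Psi_j$ by outputs $\Phi_j$ so close that the mean is at most $J^*+3\delta/4$.

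The required scheme first runs the probes that compute $\Phi_1,\dots,\Phi_R$. It then repeats the list of inputs $\Phi_1,\dots,\Phi_R$ a total of $\ell$ times. The number of initial inputs, including $u_0$, does not depend on $\ell$, and $J-J^*$ is uniformly bounded at them. Hence (10) holds for large $\ell$. $\square$

### C. Controller Design

Take a scheme from Corollary 2 with $p=n$. Let $\epsilon>0$ be the sampling period, and put $T=(N+1)\epsilon$ and $t_k=kT$. Define

$$y_{k,j}=y(t_k+j\epsilon),\qquad z_{k,j}=\frac{y_{k,j+1}-y_{k,j}}{\epsilon}.$$

On $[t_k+j\epsilon,t_k+(j+1)\epsilon)$, for $j=0,\dots,N$, the controller applies

$$u_{k,0}=0,\qquad u_{k,j}=D_jPy_{k,0}+\sum_{1\le i<j}E_{ji}(z_{k,i}-z_{k,0}). \tag{11}$$

This is a causal linear filter with finite memory and periodic coefficients, followed by a zero-order hold. The difference $z_{k,i}-z_{k,0}$ measures the effect of the input $u_{k,i}$ on $\dot x$.

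### D. Performance Analysis

**Theorem 2.** Let $L,P,Q$ and $\theta\in(0,1)$ be given. Choose the scheme in (11) so that (10) holds with $4\delta P^2\le\theta Q$, and put $\beta=(1-\theta)\lambda_{\min}(P^{-1}Q)$. Then there are $\epsilon^*,c>0$, depending only on these design data, with the following property.

For every $\epsilon\in(0,\epsilon^*]$, every plant satisfying Assumptions 1 and 2, every $x_0$ and every $t\ge0$,

$$\begin{aligned}V(x(t))&\le(1+\theta)\Big(e^{-\beta t}V(x_0)+\frac a\beta\Big)+c(\epsilon b^2+\omega^2),\\ |u(t)|&\le c(|x(t)|+\epsilon b+\omega),\end{aligned} \tag{12}$$

where $\omega=\|w\|+\|\nu\|/\epsilon$. In particular, if $a=b=\omega=0$, the closed loop is globally exponentially stable. In that case,

$$\int_0^\infty\big(x^TQx+|u|^2\big)\,dt\le\frac{V(x_0)}{1-\theta}. \tag{13}$$

*Proof.* See Appendix A.

**Remark 3.** When $a=0$, inequality (3) certifies the cost $V(x_0)$ for a controller that knows $F$ and solves a global minimization at every instant. This is the optimal cost if the plant is linear and $P$ solves its Riccati equation. By (13), a linear controller that does not know $F$ comes arbitrarily close to this guarantee. In the absence of noise, the input bound does not grow as $\epsilon\to0$. The bound on the noise gain does grow, as $1/\epsilon$.

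**Remark 4.** For rational $L$ and $\delta$, a scheme can be found in finitely many steps. Inequality (10) involves $g$ only at $u_0,\dots,u_N$ and at one competing input. By Kirszbraun's theorem [15], the possible values of $g$ there are exactly those satisfying $g(0)=0$ and the pairwise Lipschitz inequalities. For fixed $N$, (10) is therefore a first-order condition over the reals on $D_j,E_{ji}$. Quantifier elimination [18] can be applied for $N=1,2,\dots$, and Corollary 2 guarantees termination.

No practical upper bound on $N$ is claimed. Exponential growth in $m$ is unavoidable in (10), even for nonlinear deterministic probing. To see this, let $L=|v|=1$ and $N+1<4^m$, and run the probes on $g=0$. By comparing volumes, some point $u^*$ with $|u^*|\le1/4$ is farther than $1/16$ from every input. The map $g(u)=-\max(0,1/16-|u-u^*|)\,v$ then generates the same inputs. It has $J\ge0$ at all of them, while $J^*\le-1/16$. Thus (10) fails for $\delta<1/16$.

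The design is summarized as follows.

| | **Procedure** |
|---|---|
| *Step 1* | Determine $L,P,Q$ for the class of plants, and select $\theta$. |
| *Step 2* | Find a scheme satisfying (10) with $4\delta P^2\le\theta Q$. |
| *Step 3* | Form the controller (11). |
| *Step 4* | Select $\epsilon\le\epsilon^*$, taking the measurement noise into account. |

## IV. Examples

Two examples illustrate the range of Theorem 2, and a third shows its limit.

### A. An Uncertain SISO System

Consider

$$\dot x=x+u\sin\big(\ln|u|+\vartheta(t)\big),\qquad|\dot\vartheta|\le1,$$

where $\vartheta$ is unknown and the input term is zero at $u=0$. The input gain changes sign infinitely often near zero, and it can also reverse with time. Assumption 1 holds with $L=\sqrt2$ and $b=0$.

On $|u|\le r$, the input term takes a value at least $\mu r$ and a value at most $-\mu r$, where $\mu=e^{-\pi}$. Taking $r=\mu P|x|$ bounds the left side of (3) by $(2P-\mu^2P^2)x^2$. Hence Assumption 2 holds with $P=Q=3/\mu^2$ and $a=0$. One linear controller stabilizes all these plants globally and exponentially.

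### B. An Uncertain MIMO System

Consider the planar system

$$\dot x=x+\sum_{i=1}^3|u_i|\,b_i(t),\qquad|b_i|\le1,\quad|\dot b_i|\le1.$$

It has three one-sided actuators with unknown directions. The input map is even and is not differentiable at the origin. Suppose that the triangle with vertices $b_i(t)$ always contains the disc of radius $\mu>0$ about the origin. The same computation shows that Theorem 2 applies with $L=\sqrt3$, $P=Q=3\mu^{-2}I$ and $a=b=0$.

### C. A Family with a Nonquadratic Lyapunov Function

Nonlinear feedback is known to outperform linear feedback for linear plants whose parameters vary arbitrarily fast [19], [20]. Theorem 2 removes this advantage when the variation has bounded rate and the Lyapunov function is quadratic and known. The next result shows that "quadratic" cannot be dropped.

Here a *linear controller* is any causal affine map from state trajectories to inputs for which closed-loop solutions exist and are unique. This includes time-varying dynamic and sampled-data controllers of every order.

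**Theorem 3.** There is a family of plants with $n=3$ and $m=1$, satisfying Assumption 1 with a common $L$ and $b=0$, for which the following hold with $w=\nu=0$.

i) One globally Lipschitz static feedback gives $\dot W\le-2W$ for every member. Here $W$ is positive definite, even, homogeneous of degree two, and smooth away from the origin.

ii) For every linear controller and every $x_0\ne0$, some member has an unbounded closed-loop trajectory.

*Proof.* Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to one near zero. Choose $C$ so large that $|\varphi'|\le C/2$ and $\varphi(1/C)=1$. Define

$$\zeta(x)=x_3-x_2\,\varphi\Big(\frac{x_1}{x_2}\Big)\varphi\Big(\frac{x_3}{Cx_2}\Big),\qquad W=x_1^2+x_2^2+18e^8\zeta^2,$$

with $\zeta=x_3$ when $x_2=0$. The function $\zeta$ is odd, homogeneous of degree one, and smooth away from the origin. Moreover,

$$\partial_3\zeta\ge\tfrac12,\qquad\zeta(0,1,1)=0,\qquad\zeta=x_3\ \text{ if }|x_2|\le|x_1|. \tag{14}$$

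For a matrix $S$, put $\rho_S(x)=\nabla W(x)^TSx/(2W(x))$. Define

$$\begin{aligned}G_1&=Sx-\rho_S(x)x, && S=-S^T,\ |S|\le\pi,\\ G_2&=\xi x_1e_2-\max\{1,\rho_{\xi e_2e_1^T}(x)\}\,x, && \xi\in\{-1,0,1\},\\ G_3&=\tfrac\pi2(-x_2,x_1,u)^T,\end{aligned}$$

with $G_1(0)=G_2(0)=0$. By homogeneity, these fields are globally Lipschitz, uniformly in $S$ and $\xi$.

Let $\chi(t)=1-\cos2\pi t$. The plants are

$$\dot x=-x+\chi(t)G_i\quad\text{on }[3k+i-1,\,3k+i],\qquad i=1,2,3,$$

where $S$ and $\xi$ are chosen freely for each $k\ge0$. Since $\chi$ is Lipschitz and vanishes at the integers, Assumption 1 holds with a common $L$.

Euler's identity $\nabla W^Tx=2W$ gives $\nabla W^TG_1=0$ and $\nabla W^TG_2\le0$. The feedback

$$u=(x_2\partial_1\zeta-x_1\partial_2\zeta)/\partial_3\zeta$$

is homogeneous of degree one and smooth away from the origin, hence Lipschitz. It gives $\nabla W^TG_3=0$. This proves i).

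For ii), suppose that the plant has been chosen on $[0,3k]$, and let $W_k=W(x(3k))>0$. Choose $S$ so that $e^S$ rotates $x(3k)$ to a positive multiple of $e_1$. On the first unit interval $\dot W=-2W$, and $\chi$ has integral one. Since $W(e_1)=1$, it follows that $x(3k+1)=e^{-1}\sqrt{W_k}\,e_1$.

On the second interval, put $s=\int_{3k+1}^t\chi\in[0,1]$. The solution is

$$x(t)=e^{-(t-3k)-s}\sqrt{W_k}\,(1,\xi s,0)^T.$$

Indeed, $\zeta=0$ along this curve, so $\rho_{\xi e_2e_1^T}=\xi x_1x_2/(x_1^2+x_2^2)\le1/2$. Thus the trajectory up to time $3k+2$ is affine in $\xi$.

On the third interval the plant is linear. With $\lambda=e^{-4}\sqrt{W_k}$, superposition and uniqueness give

$$x(3k+3)=(-\lambda\xi,\lambda,z_\xi)^T,\qquad z_0=\tfrac12(z_1+z_{-1}).$$

By (14), at this point $\zeta=z_\xi$ for $\xi=\pm1$, while $|\zeta|\ge|z_0-\lambda|/2$ for $\xi=0$. If both $|z_{\pm1}|<\lambda/3$, then $|z_0-\lambda|>2\lambda/3$. Hence some $\xi$ gives $|\zeta|\ge\lambda/3$. For that choice, $W_{k+1}\ge2W_k$. Induction proves ii). $\square$

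## V. An Application: Dynamic Inversion for Matched Uncertainties

### A. Problem Formulation

Return to (1), with exact measurements. Let $(A_0,B)$ be known and stabilizable, let $B\in\mathbb R^{n\times p}$ have full column rank, and put $B^+=(B^TB)^{-1}B^T$. The map $h(t,\cdot):\mathbb R^m\to\mathbb R^p$ need not be square.

**Assumption 3.** The maps $h(t,\cdot)$ and $\sigma(t,\cdot)$ are $L$-Lipschitz, $h(t,0)=0$, $|\sigma(t,0)|\le\delta_\sigma$, and

$$|h(t,u)-h(t',u)|\le l_h|t-t'||u|,\qquad|\sigma(t,x)-\sigma(t',x)|\le|t-t'|(L|x|+d_\sigma).$$

The constant $L$ is known. The constants $l_h\in[0,L]$ and $\delta_\sigma,d_\sigma\ge0$ are unknown.

### B. Stabilization

Positive definiteness of $\partial h/\partial u$ is replaced by the covering condition

$$\max_{|u|\le r}e^Th(t,u)\ge\mu r\qquad\text{for all }t,\ \text{all }r>0\text{ and all unit vectors }e. \tag{15}$$

It says that the actuators can push in every direction, with an effect proportional to the allowed input. It does not say which input does so.

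**Theorem 4.** i) Given $L,\mu,\gamma>0$, there are a controller (11) and constants $M,\beta>0$ such that every plant satisfying Assumption 3 and (15) obeys

$$|x(t)|\le Me^{-\beta t}|x_0|+\gamma(\delta_\sigma+d_\sigma).$$

If $\delta_\sigma=d_\sigma=0$, then

$$|x(t)|+|u(t)|\le Me^{-\beta t}|x_0|. \tag{16}$$

ii) Conversely, let $h$ be time invariant and continuous, and take $\sigma=-B^+A_0x$. Suppose that for every $x_0$ some open-loop input achieves (16). Then (15) holds with a $\mu>0$ depending only on $M,\beta,B$.

The function $\sigma$ in ii) is admissible when $L\ge|B^+A_0|$. In that case, for any family of time-invariant $L$-Lipschitz input maps vanishing at zero, one linear periodic controller achieves (16) for all admissible $\sigma$ with $\delta_\sigma=d_\sigma=0$ exactly when model-based open-loop control does so with uniform constants.

*Proof.* i) By stabilizability, there is $P_0>0$ with

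$$A_0^TP_0+P_0A_0-P_0BB^TP_0+2I=0.$$

Put $P=\kappa P_0$ and $s=|B^TP_0x|$. Using (15) with $r=\mu\kappa s$ for the last line below,

$$\begin{aligned}2x^TPA_0x&=\kappa(s^2-2|x|^2),\\ 2x^TPB\sigma&\le\kappa(L^2s^2+|x|^2)+\tfrac12\mu^2\kappa^2s^2+2\delta_\sigma^2/\mu^2,\\ \min_u\{2x^TPBh+|u|^2\}&\le-\mu^2\kappa^2s^2.\end{aligned}$$

For $\kappa\ge2(1+L^2)/\mu^2$, adding these lines gives Assumption 2 with $Q=\kappa I$ and $a=2\delta_\sigma^2/\mu^2$. Assumption 1 holds with the constant $|A_0|+|B|\max(L,1)$ and $b=\delta_\sigma+d_\sigma$.

Apply Theorem 2 with $\theta=1/2$, and divide the first line of (12) by $\kappa$. Neither $a$ nor the decay rate depends on $\kappa$. Choosing $\kappa$ large and then $\epsilon$ small gives the state bound. The second line of (12) gives (16).

ii) The variable $\eta=B^+x$ obeys $\dot\eta=h(u)$. Given $r$ and a unit vector $e$, take $x_0=-\rho Be$ with $\rho=r/(M|B|)$. Then $\eta(0)=-\rho e$ and $|u(t)|\le r$.

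At $t_*=\beta^{-1}\ln(2M|B||B^+|)$ we have $|\eta(t_*)|\le\rho/2$. Therefore $\int_0^{t_*}e^Th(u)\,dt\ge\rho/2$. This gives (15) with $\mu=1/(2M|B|t_*)$. $\square$

### C. Dynamic Inversion Control

To remove a constant disturbance completely, the controller must retain a steady input. Let $p=m$ and assume that

$$|h(t,u)-h(t,u')|\ge\mu|u-u'|. \tag{17}$$

The hypothesis of [1] implies (17). Condition (17) also admits reflections and spiral maps, such as the rotation of $u\in\mathbb R^2$ through the angle $\ln|u|+\vartheta(t)$.

Following [1], choose $K$ so that $A=A_0+BK^T$ is Hurwitz, and collect all uncertainties in one signal:

$$\dot x=Ax+Bd,\qquad d=h(t,u)+\sigma(t,x)-K^Tx.$$

Take a scheme from Corollary 1, and use the sampling notation of Section III-C. The controller is

$$\begin{aligned}\hat d_{k,j}&=B^+(z_{k,j}-Ay_{k,j}),\\ u_{k,j}&=u_{k,0}-D_j\hat d_{k,0}+\sum_{1\le i<j}E_{ji}(\hat d_{k,i}-\hat d_{k,0}),\quad j=1,\dots,N,\\ u_{k+1,0}&=u_{k,N}.\end{aligned} \tag{18}$$

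It is linear and periodic. Its update resembles incremental dynamic inversion [21], but it uses no model of the control effectiveness.

**Theorem 5.** There are $\epsilon^*,\beta,c>0$, depending only on $A_0,B,K,L,\mu$ and the scheme, with the following property. Under (18) with $0<\epsilon\le\epsilon^*$, every plant satisfying Assumption 3 and (17) obeys

$$|x(t)|+|d(t)|\le ce^{-\beta t}\big(|x_0|+|d(0)|\big)+c\epsilon(l_h\delta_\sigma+d_\sigma) \tag{19}$$

for all $x_0$ and $u_{0,0}$. If $h$ and $\sigma$ are time invariant, then $x(t)\to0$ and $u(t)\to h^{-1}(-\sigma(0))$ exponentially.

*Proof.* See Appendix B.

**Remark 5.** The proof needs (9) only for the increments $g(u)=h(t,\bar u+u)-h(t,\bar u)$. Short schemes suffice in two cases, both with $q=1-\mu^2/L^2$.

For $m=1$, take $u_1=v$ and $u_2=g(u_1)/L^2$. Then $g(u_2)=s_1s_2v/L^2$, where $s_1,s_2$ are secant slopes of the same sign. Three samples per period therefore handle an unknown bi-Lipschitz nonlinearity of unknown direction.

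For $g(u)=Hu$, as in the quadrotor model of [1], probe with the $m^2$ vectors $e_ie_l^Tv$. Take as the last input

$$L^{-2}\sum_{i,l}e_ie_l^T\,g(e_ie_l^Tv)=L^{-2}H^Tv.$$

This case is in the spirit of [13].

## VI. Conclusion

Linear control has been studied for uniformly Lipschitz plants with measured state and a bounded rate of time variation. There are three conclusions. (i) A known quadratic control Lyapunov inequality is enough information to design one linear periodic controller for the whole class. (ii) A nonquadratic Lyapunov function is not enough in general. (iii) For the matched systems of [1], monotonicity of the input map is needed neither for stabilization nor for rejection of constant disturbances. Useful upper bounds on the controller order and the case of output feedback are left open.

## Appendix: Proofs of Theorems 2 and 5

Below, $c$ denotes constants that may change from line to line. They depend only on the design data, and not on $\epsilon$, $k$ or the plant. "Small $T$" means below a threshold with the same dependence, and $T\le1$ throughout. Since $N$ is fixed, $T$ is a fixed multiple of $\epsilon$. Solutions exist for all time, because the plant is globally Lipschitz and the input is piecewise constant. Write $x_k=x(t_k)$.

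### A. Proof of Theorem 2

Fix a period $[t_k,t_{k+1}]$, and put

$$f(u)=F(t_k,x_k,u),\qquad g=f-f(0),\qquad v=Px_k,\qquad U=\max_j|u_{k,j}|.$$

Then $g\in\mathcal G_L$. Let $u_j$ be the ideal inputs (4) for $(g,v)$. Assumption 1 and Gronwall's inequality give, on this period,

$$|x(t)-x_k|+|F(t,x(t),u(t))-f(u(t))|\le cT(|x_k|+U+b+\omega).$$

Hence (11) runs the scheme on $(g,v)$ with seed and response errors at most $cT(|x_k|+U+b)+c\omega$. By (6),

$$U\le c|x_k|+cT(|x_k|+U+b)+c\omega.$$

For small $T$, the term $cTU$ can be absorbed on the left. Therefore

$$U\le c(|x_k|+Tb+\omega),\qquad|x(t)-x_k|\le cT(|x_k|+b+\omega). \tag{20}$$

Put $\Delta=T(|x_k|+b)+\omega$. Applying (6) again shows that, almost everywhere on the $j$th sampling interval,

$$|u(t)-u_j|+|\dot x(t)-f(u_j)|\le c\Delta. \tag{21}$$

Now use

$$V(x_{k+1})-V(x_k)=2v^T(x_{k+1}-x_k)+V(x_{k+1}-x_k).$$

By (20), (21) and $|u_j|\le c|x_k|$,

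$$\begin{aligned}V(x_{k+1})-V(x_k)+\int_{t_k}^{t_{k+1}}|u|^2dt\le{}&2Tv^Tf(0)+\epsilon\sum_{j=0}^NJ(g,v,u_j)\\&+cT(|x_k|\Delta+\Delta^2)+cT^2(|x_k|+b+\omega)^2.\end{aligned}$$

The quantity $2v^Tf(0)+J^*(g,v)$ is the left side of (3). By (10) and the choice of $\delta$, the first two terms on the right total at most

$$T\big[-(1-\theta/4)x_k^TQx_k+a\big].$$

The other terms total at most $cT(T|x_k|^2+Tb^2+|x_k|\omega+\omega^2)$. For small $T$, Young's inequality bounds this by

$$T\big[(\theta/4)x_k^TQx_k+c(\epsilon b^2+\omega^2)\big].$$

Consequently,

$$V(x_{k+1})-V(x_k)+\int_{t_k}^{t_{k+1}}|u|^2dt\le T\big[-(1-\theta/2)x_k^TQx_k+a+c(\epsilon b^2+\omega^2)\big]. \tag{22}$$

Since $(1-\theta/2)Q\ge\beta P$, iteration with $\beta T\le1$ yields

$$V(x_k)\le e^{-\beta t_k}V(x_0)+a/\beta+c(\epsilon b^2+\omega^2).$$

Within the period, (20) gives $V(x(t))\le(1+cT)V(x_k)+cT(b^2+\omega^2)$. Take $T$ so small that $(1+cT)e^{\beta T}\le1+\theta$. This proves the first line of (12). For small $T$, (20) also gives $|x_k|\le2|x(t)|+cT(b+\omega)$, and the second line follows.

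Finally, let $a=b=\omega=0$. By (20),

$$\int_{t_k}^{t_{k+1}}x^TQx\,dt\le(1+cT)\,T\,x_k^TQx_k.$$

Take $T$ so small that $(1-\theta)(1+cT)\le1-\theta/2$. Summing (22) over $k$ proves (13). $\square$

### B. Proof of Theorem 5

Fix a period, and put

$$\bar u=u_{k,0},\quad d_k=d(t_k),\quad\varrho=l_h\delta_\sigma+d_\sigma,\quad S_k=|x_k|+|d_k|+\varrho,\quad U=\max_j|u_{k,j}-\bar u|.$$

The map $g(u)=h(t_k,\bar u+u)-h(t_k,\bar u)$ satisfies the hypothesis of Corollary 1. By (17),

$$\mu|\bar u|\le|h(t_k,\bar u)|\le|d_k|+c|x_k|+\delta_\sigma,$$

so $l_h|\bar u|\le cS_k$. Assumption 3 then gives, on $[t_k,t_{k+1}]$,

$$|d(t)-d_k-g(u(t)-\bar u)|\le c|x(t)-x_k|+cT(S_k+U).$$

Since $\dot x=Ax+Bd$, Gronwall's inequality yields

$$|x(t)-x_k|+|d(t)-d_k-g(u(t)-\bar u)|\le cT(S_k+U). \tag{23}$$

It follows that $\hat d_{k,j}$ differs from $d_k+g(u_{k,j}-\bar u)$ by at most $cT(S_k+U)$. Thus the increments $u_{k,j}-\bar u$ are the inputs of the scheme for $(g,-d_k)$, run with errors of that size. By (6), and after absorbing $cTU$, we obtain $U\le c|d_k|+cTS_k$. All errors are then at most $cTS_k$.

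Now (6), (9) and (23) give

$$|d_{k+1}|\le q|d_k|+cTS_k,\qquad|d(t)|\le c|d_k|+cTS_k,\qquad|x(t)-x_k|\le cTS_k. \tag{24}$$

Since $A$ is Hurwitz, there are a norm $|\cdot|_*$ and $\beta>0$ with $|e^{At}x|_*\le e^{-4\beta t}|x|_*$. For small $T$, variation of constants and (24) give

$$|x_{k+1}|_*\le(1-2\beta T)|x_k|_*+c_1T|d_k|+cT^2S_k$$

with a fixed $c_1>0$. Put $c_2=2c_1/(1-q)$ and $Y_k=|x_k|_*+c_2T|d_k|$. Then, for small $T$,

$$\begin{aligned}Y_{k+1}&\le(1-2\beta T)|x_k|_*+\tfrac{1+q}2\,c_2T|d_k|+cT^2S_k\\&\le(1-\beta T)Y_k+cT^2\varrho.\end{aligned}$$

Hence $|x_k|\le ce^{-\beta t_k}Y_0+cT\varrho$.

The first inequality in (24) also gives

$$|d_{k+1}|\le\tfrac{1+q}2|d_k|+cT(|x_k|+\varrho).$$

Take $T$ so small that $\frac{1+q}2e^{\beta T}\le\frac{3+q}4$. Summing the geometric series gives

$$|d_k|\le ce^{-\beta t_k}(|d_0|+Y_0)+cT\varrho.$$

The last two inequalities in (24) extend these bounds to all $t$, which proves (19).

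For time-invariant $h$ and $\sigma$, one can take $\varrho=0$. Then $x$ and $d$ decay exponentially, and so does $h(u)+\sigma(0)$. The convergence of $u$ follows from (17). $\square$
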